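\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[total={5.8in,8.2in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\def\cA{{\mathcal A}}
\def\cC{{\mathcal C}}
\def\cK{{\mathcal K}}
\def\cL{{\mathcal L}}
\def\cM{{\mathcal M}}
\def\cP{{\mathcal P}}
\def\cT{{\mathcal T}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\d{\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Phase Transition\\ in a Kuramoto Mean Field Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carmona, Cormier and Soner proved that, in the discounted Kuramoto mean field
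game with identical noisy oscillators, the uniform distribution is locally
stable whenever the interaction parameter is below a critical value. We give a
short proof of this theorem. It compares two scalar quantities, an entropy of
the population and the energy of the optimal feedback, and requires no
linearization. It also gives more: below the critical value, every solution
from every initial distribution converges to the uniform one at an explicit
exponential rate. Brief proofs of their two synchronization theorems for
super-critical interactions are included.
\end{abstract}

\section{Introduction}

The Kuramoto model \cite{Kur} describes a population of oscillators that stays
disordered when the coupling is weak and synchronizes when it is strong. Yin,
Mehta, Meyn and Shanbhag \cite{YMMS} turned it into a mean field game in the
sense of \cite{HMC,LL}, in which each oscillator chooses its own drift and pays
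both for its effort and for being out of phase with the others. Equilibria then
solve a backward equation coupled to a forward one. This is not an initial
value problem, which makes their long time behavior hard to analyze.

We study the discounted game of Carmona, Cormier and Soner \cite{CCS}. Given the
distributions $(\mu_t)_{t\ge0}$ of the population on the circle, an oscillator
with phase $\d X_t=\alpha_t\,\d t+\sigma\,\d B_t$ minimizes
\begin{equation}
\label{eq:cost}
\E\int_0^\infty e^{-\beta t}\Big[\kappa\int 2\sin^2\big((X_t-y)/2\big)\,
\mu_t(\d y)+\tfrac12\alpha_t^2\Big]\,\d t ,
\end{equation}
where $\beta,\sigma,\kappa$ are positive constants. In equilibrium, $\mu_t$ is
the law of the optimally controlled phase. The uniform distribution $U$ is always
an equilibrium, and \cite{CCS} locates a phase transition at
$$
\kappa_c:=\beta\sigma^2+\sigma^4/2 .
$$
Its main theorem \cite[Theorem 4.4]{CCS} concerns $\kappa<\kappa_c$: from each
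initial distribution close enough to $U$, there is an equilibrium that converges
to $U$ exponentially fast. For $\kappa>\kappa_c$ there are non-uniform stationary
equilibria, and they concentrate at a point as $\kappa$ tends to infinity
\cite[Theorems 4.1 and 4.2]{CCS}.

The original proof of the sub-critical theorem is perturbative. It expands the
optimal feedback and then the best response map around $U$, bounds the remainders
in exponentially weighted norms, and finds a small invariant ball on which
Schauder's theorem applies in a weaker norm. The extension to random intrinsic
frequencies in \cite{CCS2} also linearizes, and uses the implicit function theorem
and the Laplace transform. Cirant and De Bernardi \cite{CDB} obtain local
exponential stability for a class of non-monotone games with small discount.
The closest work to ours is that of H\"ofer \cite{Hof}, who proved that for
$\kappa<\kappa_c$ \emph{every} equilibrium converges to $U$. He shows by a
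Lyapunov functional and compactness that limit points are stationary, and then
that $U$ is the only stationary equilibrium. The first step applies to a wide
class of potential games, but it gives no rate, and so this argument does not
recover the exponential estimate of \cite{CCS}. For the uniqueness of the
synchronized equilibria, which we do not address, see \cite{CC,Mun}.

Our proof follows two numbers along an equilibrium. If $m$ is its density with
respect to $U$ and $v$ is the value function, these are
$$
H=-\int\log m\ \d U,\qquad E=\frac12\int v_x^2\ \d U .
$$
The point is to integrate against $U$ and not against the population. Then the
nonlinear term of the dynamic programming equation drops out of $\dot E$, and
$E,H$ satisfy two \emph{linear} differential inequalities. For a suitable constant
$a$, they combine into
$$
\frac{\d}{\d t}(E-a^2H)\ \ge\ \beta\,(E-a^2H).
$$
Since $E$ is bounded, this forces $E\le a^2H$, and $H$ decays exponentially.
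There is no expansion, remainder estimate or smallness condition, and no analysis
of limit points or of stationary equilibria. Schauder's theorem is needed only to
show that some equilibrium exists, and there no decay has to be tracked. The
outcome, Theorem~\ref{th:main}, contains \cite[Theorem 4.4]{CCS}. To our
knowledge, the exponential rate for all equilibria and all $\kappa<\kappa_c$ is new.

The ingredients have a long history. The two bounds on $H$ in
Lemma~\ref{lem:entropy} are weak forms of the inequalities of Szeg\H{o} \cite{GS}
and of Lebedev and Milin \cite[Chapter 5]{Dur}. We prove both, the second by the
semigroup method of Bakry and \'Emery \cite{BE}; see \cite{DEJ} for flow proofs
of inequalities of this type. Mun and Rosenzweig \cite{MR} use the Lebedev--Milin
inequality to locate phase transitions of free energies on the circle, and the
heat flow also yields the threshold $\kappa_c$ in \cite{Hof}. Treating $v_x$ as
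the solution of a conservation law and using its entropies appears in \cite{GNS}
for forward-forward games. Differential inequalities for a quantity without a
sign are familiar from the long time analysis of monotone games \cite{CLLP}.

Sections~\ref{s.notation} and \ref{s.game} set up the game, Section~\ref{s.main}
states the results, and Section~\ref{s.control} recalls the standard facts on the
control problem of one oscillator. The main proof is in Section~\ref{s.sub}.
Sections~\ref{s.super} and \ref{s.full}, which are independent of it, treat the
synchronized regime. Appendix~\ref{app:exist} constructs equilibria, and
Appendix~\ref{app:reg} verifies the classical smoothness of the value function.
No result on mean field games is used without proof.

\section{Notation}
\label{s.notation}

Let $\T:=\R/(2\pi\mathbb Z)$, let $\cP(\T)$ be the set of probability measures on
$\T$, and let $U(\d x):=\d x/(2\pi)$. We write
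$$
\mu(f):=\int_\T f\,\d\mu,\qquad
\hat\mu(n):=\int_\T e^{inx}\,\mu(\d x),\qquad
\|f\|^2:=U(f^2).
$$
\emph{Densities are taken with respect to $U$}, and a measure is identified with
its density. A subscript $x$ denotes a derivative, while a subscript $t$ or $s$
denotes the value at that time. We set
$$
\nu:=\sigma^2/2,\qquad \rho:=\beta+\nu,\qquad\text{so that}\qquad \kappa_c=2\nu\rho .
$$
The set of continuous functions $\xi:[0,\infty)\to\mathbb C$ with $|\xi|\le1$ is
denoted by $\cC$.

We work on a filtered probability space with the usual conditions. It carries a
Brownian motion $B$ and, for any prescribed $\mu_0\in\cP(\T)$, a random variable
$X_0$ that is measurable at time zero and has law $\cL(X_0)=\mu_0$. The set $\cA$
consists of the progressively measurable processes $\alpha$ with
$\E\int_0^\infty e^{-\beta t}\alpha_t^2\,\d t<\infty$. All other controls have
infinite cost, so nothing is lost by excluding them.

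\section{Kuramoto mean-field game}
\label{s.game}

For $\xi\in\cC$ and $\alpha\in\cA$, let
$X^\alpha_t:=X_0+\int_0^t\alpha_s\,\d s+\sigma B_t$ and
$$
\ell^\xi(t,x):=-\kappa\,\mathrm{Re}\big(\xi_te^{-ix}\big),\qquad
J_\xi(\alpha):=\E\int_0^\infty e^{-\beta t}
\big[\ell^\xi(t,X^\alpha_t)+\tfrac12\alpha_t^2\big]\,\d t .
$$
Since $2\sin^2(\theta/2)=1-\cos\theta$, the cost \eqref{eq:cost} equals
$\kappa/\beta+J_\xi(\alpha)$ with $\xi_t=\hat\mu_t(1)$.

\begin{definition}
A flow $(\mu_t)_{t\ge0}$ in $\cP(\T)$ is a \emph{solution starting from $\mu_0$}
if there is $\alpha\in\cA$ such that $\mu_t=\cL(X^\alpha_t)$ for all $t\ge0$, and
$\alpha$ minimizes $J_\xi$ for $\xi_t:=\hat\mu_t(1)$. A measure $\mu$ is a
\emph{stationary solution} if the constant flow $\mu_t\equiv\mu$ is a solution.
\end{definition}

Here $\xi\in\cC$ automatically, because $X^\alpha$ has continuous paths. As the
cost depends only on differences of phases, translates of solutions are solutions.

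\section{Main results}
\label{s.main}

For a positive continuous density $m$, set $H(m):=-U(\log m)$. This is the relative
entropy of $U$ with respect to $m$. Closeness to $U$ is measured in \cite{CCS} by
$$
d(\mu):=\max\big\{|\mu(\cos)|,\ |\mu(\sin)|,\ |\mu(\sin\cos)|,\
|\mu(\cos^2)-\tfrac12|\big\}.
$$

\begin{theorem}[Sub-critical interaction: exponential desynchronization]
\label{th:main}
Let $0<\kappa<\kappa_c$, and set
\begin{equation}
\label{eq:lambda}
\lambda:=\tfrac12\Big(\sqrt{\beta^2+2(\kappa_c-\kappa)}-\beta\Big)>0 .
\end{equation}
For every $\mu_0\in\cP(\T)$ there is a solution starting from $\mu_0$. Every such
solution has positive continuous densities $m_t$ for $t>0$, and
\begin{equation}
\label{eq:decay}
\sup_{n\ne0}|\hat\mu_t(n)|^2\ \le\ H(m_t)\ \le\ e^{-2\lambda(t-s)}H(m_s),
\qquad 0<s\le t .
\end{equation}
In particular, $\mu_t$ converges in law to $U$, and
$\sup_{t\ge0}e^{\lambda t}d(\mu_t)<\infty$.
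\end{theorem}

Theorem 4.4 of \cite{CCS} asserts that, if $d(\mu_0)$ is small, some solution
satisfies the last sentence with some positive rate. Lemma 4.3 of \cite{CCS},
the convergence of all solutions for $\kappa<\beta\sigma^2/4$, is also a special
case. We prove the estimates in Section~\ref{s.sub} and the existence in
Appendix~\ref{app:exist}.

The other side of the transition is described by the next two results, proved in
Sections~\ref{s.super} and \ref{s.full}. They are Theorems 4.1 and 4.2 of
\cite{CCS}, the second with an explicit bound.

\begin{theorem}[Super-critical interaction: self-organization]
\label{th:super}
If $\kappa>\kappa_c$, there is a stationary solution different from $U$.
\end{theorem}

\begin{theorem}[Strong interaction: concentration]
\label{th:full}
Every stationary solution different from $U$ has a translate $\mu$ such that
$$
\mu(1-\cos)\le\frac{\beta\nu}{\kappa}+\frac{3\rho}{\sqrt\kappa}.
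$$
Hence these translates converge in law to the Dirac measure at $0$ as
$\kappa\to\infty$.
\end{theorem}

\section{Control problem}
\label{s.control}

Fix $\xi\in\cC$. The facts in this section are standard \cite{FS}, and
\cite{CCS} starts from the same description of the optimal control.

The dynamic programming equation
\begin{equation}
\label{eq:dpe}
\beta v-\partial_tv-\nu v_{xx}+\tfrac12v_x^2=\ell^\xi
\qquad\text{on }[0,\infty)\times\T
\end{equation}
has a solution $v=v^\xi$ such that $\partial_x^kv$ and $\partial_t\partial_x^kv$
are bounded and continuous for all $k\ge0$ (see Appendix~\ref{app:reg}). It\^o's
formula for $e^{-\beta t}v(t,X^\alpha_t)$ gives
\begin{equation}
\label{eq:verify}
J_\xi(\alpha)=\E\,v(0,X_0)+\frac12\,\E\int_0^\infty e^{-\beta t}
\big(\alpha_t+v_x(t,X^\alpha_t)\big)^2\,\d t,\qquad\alpha\in\cA .
\end{equation}
So there is exactly one optimal state process, namely the solution $X^\xi$ of
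\begin{equation}
\label{eq:sde}
\d X^\xi_t=-v^\xi_x(t,X^\xi_t)\,\d t+\sigma\,\d B_t,\qquad X^\xi_0=X_0 .
\end{equation}
Consequently, \emph{the solutions of the game are the flows
$(\cL(X^\xi_t))_{t\ge0}$ for which $\xi_t=\E\,e^{iX^\xi_t}$ for all $t\ge0$.}

The identity \eqref{eq:verify}, started from $(t,x)$, shows that $v^\xi$ is the
value function, and so it is unique. Using one control for two starting points,
or for two running costs, we get
\begin{equation}
\label{eq:bounds}
\|v^\xi_x\|_\infty\le\frac\kappa\beta\,\|\xi\|_\infty,\qquad
\|v^\xi-v^\eta\|_\infty\le\frac\kappa\beta\,\|\xi-\eta\|_\infty,
\qquad\xi,\eta\in\cC .
\end{equation}

Finally, we quote a result of the linear theory (\cite[Chapters 1 and 2]{Fri},
\cite[Section 5.7]{KS}). If $p$ and $p_x$ are bounded and Lipschitz on
$[0,\infty)\times\T$, and $\d X_t=-p(t,X_t)\,\d t+\sigma\,\d B_t$ with any initial
law, then $X_t$ has a density $m_t$ for $t>0$, the function $m$ is positive and of
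class $C^{1,2}$ on $(0,\infty)\times\T$, and
\begin{equation}
\label{eq:fp}
\partial_tm=(\nu m_x+pm)_x .
\end{equation}
This applies to $X^\xi$ with $p=v^\xi_x$.

\section{Sub-critical case: \texorpdfstring{$\kappa<\kappa_c$}{K < Kc}}
\label{s.sub}

\subsection{Preliminaries}

We use two elementary facts, each of them twice. If $g$ is the derivative of a
smooth function on $\T$, then
\begin{equation}
\label{eq:wirtinger}
U(g^2g_x)=0\qquad\text{and}\qquad\|g_x\|\ge\|g\|,
\end{equation}
by periodicity and Wirtinger's inequality. If $m$ is a positive solution of
\eqref{eq:fp} and $q:=m_x/m$, then one integration by parts gives
\begin{equation}
\label{eq:dH}
\frac{\d}{\d t}H(m_t)=-U\Big(\frac{(\nu m_x+pm)_x}{m}\Big)=-\nu\|q\|^2-U(pq).
\end{equation}

\begin{lemma}
\label{lem:entropy}
For every positive probability density $m\in C^1(\T)$ and every integer $n\ne0$,
$$
|\hat m(n)|^2\ \le\ H(m)\ \le\ \tfrac12\|m_x/m\|^2 .
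$$
\end{lemma}

\begin{proof}
Let $z:=\hat m(n)$, so that $|z|<1$, and let $g(x):=|1-\bar ze^{inx}|^2$. Then
$U(gm)=1-|z|^2$, and the power series of the logarithm shows that $U(\log g)=0$.
Since $\log y\le y-1$,
$$
-H(m)=U(\log(gm))\le U(gm)-1=-|z|^2 .
$$

For the upper bound, let $f$ solve $\partial_sf=\nu f_{xx}$ with $f_0=m$. Then
$q:=f_x/f$ is continuous up to $s=0$ and solves $\partial_sq=\nu(q_{xx}+2qq_x)$
for $s>0$. By \eqref{eq:wirtinger},
$\frac{\d}{\d s}\|q\|^2=-2\nu\|q_x\|^2\le-2\nu\|q\|^2$. As $f_s\to1$ uniformly when
$s\to\infty$, \eqref{eq:dH} with $p=0$ yields
\[
H(m)=\nu\int_0^\infty\|q_s\|^2\,\d s
\le\nu\,\|q_0\|^2\int_0^\infty e^{-2\nu s}\,\d s=\tfrac12\|q_0\|^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

A solution exists by Lemma~\ref{lem:exist}. Consider any solution, with densities
$m_t$, and for $t>0$ set
$$
\xi_t:=\hat\mu_t(1),\qquad p:=v^\xi_x,\qquad q:=m_x/m,\qquad
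E_t:=\tfrac12\|p_t\|^2,\qquad H_t:=H(m_t).
$$
Let $a:=\nu-\lambda$. By \eqref{eq:lambda},
$2\lambda^2+2\beta\lambda=\kappa_c-\kappa$, which is the same as
\begin{equation}
\label{eq:a}
\kappa=2a(\rho+\lambda).
\end{equation}
In particular, $a>0$.

\medskip\noindent
\emph{Step 1.} Differentiating \eqref{eq:dpe} gives
$\partial_tp=\beta p-\nu p_{xx}+pp_x-\ell^\xi_x$. We multiply by $p$, integrate
against $U$, and use \eqref{eq:wirtinger} and $\|\ell^\xi_x\|=\kappa|\xi|/\sqrt2$:
$$
\dot E=\beta\|p\|^2+\nu\|p_x\|^2-U(p\,\ell^\xi_x)\ \ge\ 2\rho E-\kappa|\xi|\sqrt E .
$$
By Lemma~\ref{lem:entropy}, $2a|\xi|\sqrt E\le E+a^2|\xi|^2\le E+a^2H$. With
\eqref{eq:a}, this gives
\begin{equation}
\label{eq:E}
\dot E\ \ge\ (\rho-\lambda)E-(\rho+\lambda)a^2H .
\end{equation}

\noindent
\emph{Step 2.} We have $-U(pq)\le E/a+\frac a2\|q\|^2$ and $2\nu-a=\nu+\lambda$.
So \eqref{eq:dH} and Lemma~\ref{lem:entropy} give
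\begin{equation}
\label{eq:H}
\dot H\ \le\ \frac Ea-\frac{\nu+\lambda}{2}\,\|q\|^2\ \le\ \frac Ea-(\nu+\lambda)H .
\end{equation}

\noindent
\emph{Step 3.} Set $D:=E-a^2H$. By \eqref{eq:E} and \eqref{eq:H},
$$
\dot D\ \ge\ (\rho-\lambda-a)E-(\rho-\nu)a^2H=\beta D .
$$
If $D$ were positive at some time, it would tend to infinity. But $D\le E$, and $E$
is bounded by \eqref{eq:bounds}. Hence $E\le a^2H$ for all $t>0$, and \eqref{eq:H}
becomes
$$
\dot H\le(a-\nu-\lambda)H=-2\lambda H .
$$
Together with Lemma~\ref{lem:entropy}, this proves \eqref{eq:decay}.

Thus $\hat\mu_t(n)\to0$ for all $n\neq0$, which is convergence in law to $U$. By the
double angle formulas, $d(\mu)\le\max\{|\hat\mu(1)|,|\hat\mu(2)|\}\le1$ for every
$\mu$. So \eqref{eq:decay} with $s=1$ gives
$e^{\lambda t}d(\mu_t)\le e^\lambda\max\{1,\sqrt{H_1}\}$ for all $t\ge0$. \qed

\begin{remark}
The following formal calculation is not part of the proof, but it explains the
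constants. For $m=1+2z\cos x$ and $v_x=2w\sin x$, the equations linearized at $U$
are $\dot z=w-\nu z$ and $\dot w=\rho w-\kappa z/2$. Their eigenvalues are
$-\lambda$ and $\beta+\lambda$, and the stable line is $w=az$. Since $E=w^2$ and
$H\approx z^2$, the inequality $E\le a^2H$ is a nonlinear substitute for lying on
that line.
\end{remark}

\section{Super-critical case: \texorpdfstring{$\kappa>\kappa_c$}{K > Kc}}
\label{s.super}

Here we keep the scalar fixed point argument of \cite{CCS} and shorten its
computation. For $r\in[0,1]$, let $v^r$ be the solution of \eqref{eq:dpe} with
$\xi\equiv r$. By uniqueness it is independent of time and even, $v^0=0$, and
\begin{equation}
\label{eq:hjb}
\beta v^r-\nu v^r_{xx}+\tfrac12(v^r_x)^2=-\kappa r\cos x .
\end{equation}
The gradient diffusion \eqref{eq:sde} has a unique invariant law, the Gibbs density
$$
m^r:=e^{-v^r/\nu}\big/\,U(e^{-v^r/\nu}).
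$$
As $m^r$ is even, its first Fourier coefficient is $F(r):=U(m^r\cos)$. Any measure
has a translate whose first Fourier coefficient lies in $[0,1]$. So by
Section~\ref{s.control}, the stationary solutions are the translates of those $m^r$
for which $F(r)=r$, and they differ from $U$ exactly when $r>0$.

\begin{proof}[Proof of Theorem~\ref{th:super}]
By \eqref{eq:bounds}, $F$ is continuous, and $v^r$ and $v^r_x$ are $O(r)$ uniformly
on $\T$. Multiplying \eqref{eq:hjb} by $\cos x$ and integrating, we get
$\rho\,U(v^r\cos)=-\kappa r/2+O(r^2)$. Therefore
$$
F(r)=-\frac1\nu\,U(v^r\cos)+O(r^2)=\frac{\kappa}{\kappa_c}\,r+O(r^2).
$$
If $\kappa>\kappa_c$, then $F(r)>r$ for small $r>0$. Since $F(1)<1$, there is a fixed
point in $(0,1)$.
\end{proof}

\section{Full synchronization: \texorpdfstring{$\kappa\to\infty$}{K -> Infty}}
\label{s.full}

In \cite{CCS}, this limit is found through viscosity solutions of an Eikonal
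equation. Integration by parts is enough.

\begin{proof}[Proof of Theorem~\ref{th:full}]
After a translation, $\mu=m^r$ with $r=\mu(\cos)>0$. Set $p:=v^r_x$,
$h:=v^r_{xx}$ and $\cM f:=\nu f_{xx}-pf_x$. Since $\nu m^r_x=-pm^r$, for smooth $f,g$
we have
\begin{equation}
\label{eq:ibp}
\mu(pf)=\nu\mu(f_x),\qquad \mu(g\,\cM f)=-\nu\mu(f_xg_x)=\mu(f\cM g).
\end{equation}
Differentiating \eqref{eq:hjb} once and twice gives
\begin{equation}
\label{eq:ph}
\beta p-\cM p=\kappa r\sin x,\qquad \beta h-\cM h+h^2=\kappa r\cos x .
\end{equation}
The second equation integrates to $\beta\mu(h)+\mu(h^2)=\kappa r^2$, and
$\nu\mu(h)=\mu(p^2)\ge0$. Hence
$$
\mu(|h|)\le r\sqrt\kappa,\qquad \mu(p^2)\le\nu r\sqrt\kappa .
$$
Let $g:=1-\cos$, so that $g=\sin^2-g\cos$. We multiply the equations \eqref{eq:ph} by
$\sin$ and by $-g$ respectively, add them, and integrate using \eqref{eq:ibp}:
$$
\kappa r\,\mu(g)=\beta\nu r+\mu\big(h\,(2\nu\cos-\beta g)\big)-\mu\big(hp\sin+gh^2\big).
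$$
Here $|2\nu\cos-\beta g|\le2\rho$. Moreover $-(hp\sin+gh^2)\le p^2/2$, because
$\sin^2\le2g$. Thus
$$
\kappa r\,\mu(g)\le\beta\nu r+(2\rho+\nu/2)\,r\sqrt\kappa ,
$$
and we divide by $\kappa r$. The convergence follows since $g$ is continuous and
positive away from $0$.
\end{proof}

\appendix

\section{Existence of solutions}
\label{app:exist}

As in \cite{CCS}, we apply Schauder's theorem to the first Fourier coefficient. We do
so directly on the infinite horizon, and obtain continuity from \eqref{eq:verify}.

\begin{lemma}
\label{lem:exist}
For every $\kappa>0$ and $\mu_0\in\cP(\T)$, there is a solution starting from $\mu_0$.
\end{lemma}

\begin{proof}
We need a fixed point of the map $\cT(\xi)_t:=\E\,e^{iX^\xi_t}$. Let $\cK$ be the set
of $\xi\in\cC$ that are Lipschitz with constant $\nu+\kappa/\beta$. It is convex, and
by Arzel\`a--Ascoli it is compact in $L^1:=L^1([0,\infty),e^{-\beta t}\d t;\mathbb C)$.
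By It\^o's formula and \eqref{eq:bounds}, $\cT$ maps $\cK$ into itself. By Schauder's
theorem, it suffices to show that $\cT$ is continuous on $\cK$.

Fix $\xi\in\cK$. For $\eta\in\cK$, let $\alpha^\eta$ be the optimal control for
$J_\eta$, and set $\epsilon:=\kappa\|\xi-\eta\|_{L^1}$. Since
$|J_\xi-J_\eta|\le\epsilon$ on $\cA$, we have
$J_\xi(\alpha^\eta)\le\min J_\xi+2\epsilon$. By \eqref{eq:verify}, this means that
$$
\E\int_0^\infty e^{-\beta t}\delta_t^2\,\d t\le4\epsilon,
\qquad\text{where}\qquad\delta_t:=\alpha^\eta_t+v^\xi_x(t,X^\eta_t).
$$
Now $X^\eta$ solves the equation \eqref{eq:sde} of $X^\xi$ with the additional drift
$\delta$. With $C:=\|v^\xi_{xx}\|_\infty$, Gr\"onwall's inequality gives
$$
|\cT(\eta)_t-\cT(\xi)_t|\le\E|X^\eta_t-X^\xi_t|
\le e^{Ct}\,\E\int_0^t|\delta_s|\,\d s\le e^{Ct}\sqrt{4\epsilon\,te^{\beta t}} .
$$
So as $\eta\to\xi$, $\cT(\eta)$ tends to $\cT(\xi)$ pointwise, and in $L^1$ by
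dominated convergence.
\end{proof}

\section{A regularity result}
\label{app:reg}

The solvability of \eqref{eq:dpe} is classical. Textbook statements usually ask for
more than continuity of $\ell^\xi$ in time, so we include the usual argument by the
Hopf--Cole transform and monotone iteration.

Set $M:=\beta+\kappa/\nu$ and $b:=\kappa/(2\nu\beta)$. In terms of
$\phi=e^{-v/(2\nu)}$, equation \eqref{eq:dpe} reads
$$
M\phi-\partial_t\phi-\nu\phi_{xx}=G[\phi]
:=\phi\,\big(M-\beta\log\phi-\ell^\xi/(2\nu)\big).
$$
Since $|\ell^\xi|\le\kappa$, on the interval $I:=[e^{-b},e^b]$ the right side is
nondecreasing in $\phi$, and $G[\phi]/M\in I$. Let $S_s:=e^{\nu s\partial_x^2}$ be the
heat semigroup on $\T$. Then
$$
\Psi(\phi)_t:=\int_0^\infty e^{-Ms}\,S_s\big(G[\phi]_{t+s}\big)\,\d s
$$
is an order preserving map of the set of $I$-valued Borel functions on
$[0,\infty)\times\T$ into itself. Its iterates from the constant $e^{-b}$ increase to
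a fixed point $\phi$.

Because $\|\partial_xS_sf\|_\infty\le(\nu s)^{-1/2}\|f\|_\infty$, each application of
$\Psi$ gains one bounded derivative in $x$. So all $x$-derivatives of $\phi$ are
bounded. By Fubini's theorem, $\phi=\Psi(\phi)$ then implies
$$
\phi_t-\phi_0=\int_0^t\big(M\phi-\nu\phi_{xx}-G[\phi]\big)_s\,\d s,
$$
and this identity can be differentiated in $x$ any number of times. Hence each
$\partial_x^k\phi$ is Lipschitz in $(t,x)$. The integrand and its $x$-derivatives are
therefore bounded and continuous, and so is each $\partial_t\partial_x^k\phi$. Thus
$v:=-2\nu\log\phi$ has the properties stated in Section~\ref{s.control}.

\end{document}
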